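# Tight Degree Bounds for Certifying Consensus Distance from Link Measurements in Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized federated learning (DFL), the consensus distance is the average distance from the $N$ local models to their mean. No worker holds this mean, so the method FedHP bounds the consensus distance from model distances measured on links. We determine how accurate any such method can be. We consider a fixed snapshot of the models, exact measurements, at most $k$ measured links per worker, and an output interval that must always be correct. Our lower bounds assume model dimension at least $N$, and our protocols assume that any two workers can be linked. For $k$ between an absolute constant and $\sqrt N$, the optimal relative error is $\Theta(\min\{1,\log N/\sqrt k\})$. If $k=o(\log^2N)$, no amount of adaptivity improves asymptotically on the factor 2 given by the triangle inequality. In contrast, the mean-square consensus distance and the average pairwise distance have optimal error $\Theta(1/k)$. It is attained deterministically in $O(\log\log k)$ stages, which improves the $O(1/\sqrt k)$ error of expander-based estimation.

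## I. Introduction

In DFL, workers train on their own data and exchange models with a few neighbors [2]. Their models therefore disagree, and the size of this disagreement governs the quality of training [3]. A coordinator that could observe it could add links only when they are needed.

Liao *et al.* [1] build FedHP on this idea. Workers report the distances between their models and those of their neighbors. The coordinator fills in the other distances by shortest paths and bounds the consensus distance by a sum of pairwise distances. Two features make this estimation difficult. 1) *Sparse observation.* Measuring a distance costs a model exchange, so each worker can afford few measurements. 2) *Unobserved mean.* The consensus distance refers to the average model, which is not an endpoint of any link.

Existing results address the first feature. Barhum *et al.* [4] approximate the average pairwise distance of Euclidean points within a factor $1+\varepsilon$ on an expander of degree $O(\varepsilon^{-2})$. This determines the consensus distance only up to a factor of about 2. One might expect an adaptive coordinator to remove this factor with a degree that depends only on $\varepsilon$.

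In this paper, we show that it cannot, and we find the degree that is required. We work with a fixed snapshot, exact distances and always-correct intervals. Lower bounds assume dimension at least $N$, and upper bounds allow any pair to be linked. Our contributions are as follows:

- For $k\le\sqrt N$, every protocol of degree $k$ has relative error $\Omega(\min\{1,\log N/\sqrt k\})$ on some input, however adaptive or randomized it is. The factor 2 is asymptotically unavoidable if $k=o(\log^2N)$. With a single topology, it is unavoidable even if $k=o(N)$.
- For $k$ above an absolute constant, we give a deterministic protocol that matches the first bound in $O(\log\log k)$ stages. It uses shortest paths as FedHP does, but between centroids of balanced groups.
- For the mean-square consensus distance and the average pairwise distance, we obtain error $O(1/k)$. We show that this is optimal for $N\ge2k+2$, and that a fixed topology then has error $\Omega(1/\sqrt k)$ with any estimator.

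Sec. II formulates the problem. Sec. III proves the lower bounds, and Sec. IV presents the protocols. Sec. V compares the guarantees, Sec. VI reviews related work, and Sec. VII concludes.

## II. Preliminaries and Problem Formulation

### A. Network Model

Worker $i\in[N]$ holds a model $x_i\in\mathbb R^d$. A *protocol* proceeds in *stages*. In each stage, the coordinator selects links using its earlier observations and possibly random bits. The protocol has *degree* $k\ge1$ if, in every execution, each worker belongs to at most $k$ distinct links over all stages. We write $\mathbf A=(a_{ij})$ for the adjacency matrix of all selected links.

**Assumption 1 (Link measurements).** The models stay fixed during the protocol. The coordinator learns the exact value $\|x_i-x_j\|$ for every selected link, and nothing else.

This assumption is in force throughout.

### B. Consensus Distance

With $\bar x=\frac1N\sum_ix_i$, define
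$$D=\frac1N\sum_i\|x_i-\bar x\|,\qquad M_p=\frac1{N^2}\sum_{i,j}\|x_i-x_j\|^p\quad(p=1,2).$$
Here $D$ is the consensus distance of [1], $M_1$ is the average pairwise distance, and $M_2/2=\frac1N\sum_i\|x_i-\bar x\|^2$ is the mean-square consensus distance of [3]. Convexity and the triangle inequality give
$$M_1/2\le D\le M_1.\tag{1}$$

### C. Problem Formulation

A protocol *certifies* a quantity if it outputs an interval $[q_-,q_+]\subseteq[0,\infty]$ that contains the quantity for every input and every choice of random bits. The *ratio* of an execution is $q_+/q_-$, with $0/0=1$, and its *relative error* is the ratio minus one. Every deterministic estimator with a multiplicative guarantee gives such a protocol. Our goal is to minimize the worst-case ratio for a given degree.

### D. Basic Tools

**Fact 1 (Schoenberg [6]).** There is a map $\phi$ from $\mathbb R^d$ into a Hilbert space with $\|\phi(x)-\phi(x')\|^2=\|x-x'\|$.

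Take $y_i=\phi(x_i)$ for $p=1$ and $y_i=x_i$ for $p=2$. In both cases a link reveals $\|y_i-y_j\|$, and
$$M_p=\frac2N\sum_i\|y_i-\bar y\|^2.\tag{2}$$

**Fact 2.** If $\sum_i\alpha_i=\sum_i\beta_i=0$, then
$$\Big\langle\sum_i\alpha_iy_i,\sum_j\beta_jy_j\Big\rangle=-\frac12\sum_{i,j}\alpha_i\beta_j\|y_i-y_j\|^2.$$

This follows by expansion. Once all links inside a set are measured, the coordinator therefore knows all inner products of zero-sum combinations on that set.

**Fact 3 (Marcus, Spielman and Srivastava [7]).** For all $n,t\ge1$, there is a nonnegative integer $n\times n$ matrix $R$ with all row and column sums equal to $t$, such that $\|Rv\|\le2\sqrt t\,\|v\|$ whenever $\sum_iv_i=0$.

For $t\ge3$, take the biadjacency matrix of a bipartite Ramanujan multigraph. For $t\le2$ the statement is trivial. The inequality extends coordinatewise to Hilbert-valued $v$.

Throughout, $k_0$ and $N_0$ denote sufficiently large absolute constants.

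## III. Lower Bound Analysis

**Assumption 2 (High dimension).** In this section, $d\ge N$.

We may then construct inputs in any Euclidean space, since $N$ points can always be moved isometrically into $\mathbb R^N$.

Suppose that an input $x'$ has the same lengths as $x$ on all links measured in an execution on $x$. The same execution is then possible on $x'$, so the output interval contains the target value of both inputs.

Our inputs place most workers at the origin. If at most a fraction $f$ of the models are nonzero and $\varrho=\frac1N\sum_i\|x_i\|$, the triangle inequality gives
$$\varrho+(1-2f)\|\bar x\|\le D\le\varrho+\|\bar x\|.\tag{3}$$
We will change $\|\bar x\|$ by rotating the nonzero models through an angle that varies slowly along links. The first lemma supplies this angle.

**Lemma 1.** *Let $\mathbf A$ have maximum degree at most $k$, let $\emptyset\ne S\subseteq[N]$, and let $\Gamma>0$. There is $\theta\in[0,1]^N$ such that:*

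1. *$\theta_i=0$ for $i\in S$;*
2. *$\theta_i=1$ for all but at most $4e^\Gamma|S|$ workers;*
3. *the matrix $H_{ij}=a_{ij}(\theta_i-\theta_j)^2$ has spectral norm at most $12k/\Gamma^2$.*

*Proof.* Define
$$w=\sum_{s\ge0}\Big(\frac{\mathbf A}{2k}\Big)^s\Big(\mathbf 1_S+\frac{|S|}N\mathbf 1\Big).$$
The column sums of $\mathbf A/(2k)$ are at most $1/2$, so $\sum_iw_i\le4|S|$. Moreover, $w>0$, $w_i\ge1$ on $S$, and $\mathbf Aw\le2kw$ entrywise.

Let $\theta_i$ be $-\Gamma^{-1}\ln w_i$ clipped to $[0,1]$. The first claim is immediate. The second holds because $\theta_i<1$ requires $w_i>e^{-\Gamma}$.

For $z>0$, we have $(1+z)/\sqrt z=2\cosh(\frac12\ln z)\ge\frac14\ln^2z$. Taking $z=w_j/w_i$ gives
$$\sum_jH_{ij}\sqrt{\frac{w_j}{w_i}}\le\frac4{\Gamma^2}\sum_ja_{ij}\Big(1+\frac{w_j}{w_i}\Big)\le\frac{12k}{\Gamma^2}.$$
Since $H$ is symmetric and nonnegative, the Schur test with the vector $\sqrt w$ proves the third claim. ∎

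**Theorem 1.** *Under Assumptions 1 and 2, let $N\ge N_0$ and $k\le\sqrt N$. There is an input on which every execution of every degree-$k$ protocol certifying $D$ has ratio at least*
$$1+\frac1{40}\min\Big\{1,\frac{\ln N}{30\sqrt k}\Big\}.$$

*Proof.* Let $\alpha$ denote the minimum in the statement. Fix a set $U$ of $n=\lceil N^{2/3}\rceil$ workers with $1\notin U$. For orthonormal vectors $u,v,(e_j)_{j\in U}$, set
$$x_1=Nu,\qquad x_j=\frac Nn(v+e_j)\quad(j\in U),$$
and put all other models at the origin.

Consider any execution on $x$. Apply Lemma 1 with $\Gamma=\frac1{12}\ln N$ and with $S$ consisting of worker 1 and its neighbors. At most $8N^{7/12}\le n/2$ workers have $\theta_j<1$. For $i,j\in U$, define
$$v_j=\cos(\alpha\theta_j)\,v+\sin(\alpha\theta_j)\,u,\qquad C_{ij}=a_{ij}\big(1-\langle v_i,v_j\rangle\big).$$
Then $0\le C_{ij}\le\frac12\alpha^2H_{ij}$, so $\|C\|\le6k\alpha^2/\Gamma^2\le864/900<1$. Hence there are vectors $z_j$, orthogonal to $u$ and $v$, with Gram matrix $I+C$.

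Obtain $x'$ from $x$ by setting $x'_j=\frac Nn(v_j+z_j)$ for $j\in U$. All norms are unchanged. On a link inside $U$,
$$\langle v_i+z_i,v_j+z_j\rangle=1=\langle v+e_i,v+e_j\rangle.$$
On a link $\{1,j\}$ with $j\in U$, we have $\theta_j=0$, so the inner product remains zero. Every other link has an endpoint at the origin. Thus $x$ and $x'$ agree on all measured links.

We now compare the means. First, $\|\bar x\|=\sqrt{2+1/n}\le\sqrt2+1/n$. By concavity, $\sin\beta+\cos\beta\ge1+\beta/3$ on $[0,1]$. Projecting $\bar x'$ onto $(u+v)/\sqrt2$ therefore gives
$$\|\bar x'\|\ge\frac1{\sqrt2}\Big(2+\frac\alpha{3n}\sum_{j\in U}\theta_j\Big)\ge\sqrt2+\frac\alpha9.$$

Both inputs have $\varrho=1+\sqrt2$ and $f=(n+1)/N$, and $\|\bar x'\|\le\varrho$. By Eq. (3), $D(x)\le4$ and
$$D(x')-D(x)\ge\frac\alpha9-\frac1n-5f=\frac\alpha9-O(N^{-1/3}).$$
For large $N$ we have $\alpha\ge N^{-1/4}$, so the difference is at least $\alpha/10$. ∎

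**Remark 1.** In this proof, the coordinator may know in advance which workers are far from the origin. It still cannot certify the angle between $x_1$ and the mean of $U$, because that angle has to be passed from the few neighbors of worker 1 to a much larger set.

With many scales, the same construction shows that Eq. (1) cannot be improved.

**Theorem 2.** *Under Assumptions 1 and 2, let $N\to\infty$ and consider degree-$k$ protocols certifying $D$.*

*(a) If $k=o(\log^2N)$, there are inputs on which every execution has ratio at least $2-o(1)$.*

*(b) If $k=o(N)$ and the protocol has one stage, there are inputs on which the ratio is at least $2-o(1)$ with probability $1-o(1)$.*

*Proof.* (a) Fix $L\ge2$, and let
$$n=\lfloor N^{1/L}\rfloor,\qquad\Gamma=\tfrac12\ln n,\qquad\eta^2=15Lk/\Gamma^2=o(1).$$
Choose disjoint sets $U_1,\dots,U_L$ with $|U_\ell|=n^{\ell-1}$. Put $r_i=N/(L|U_\ell|)$ on $U_\ell$ and $r_i=0$ elsewhere, so that $\frac1N\sum_ir_i=1$. For orthonormal $u,e_1,\dots,e_N$, let $x_i=r_i(u+\eta e_i)$. Here $\varrho=\sqrt{1+\eta^2}$, $\|\bar x\|\ge1$ and $f\le2/n$. Eq. (3) gives $D(x)\ge2-o(1)$.

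Given an execution, let $\theta^\ell$ and $H^\ell$ come from Lemma 1 with $S=U_\ell$. Define the unit vectors
$$v_i=\bigotimes_{\ell=1}^L\Big(\cos\frac{\pi\theta_i^\ell}2,\ \sin\frac{\pi\theta_i^\ell}2\Big).$$
Their inner products are $\langle v_i,v_j\rangle=\prod_\ell\cos\frac{\pi(\theta_i^\ell-\theta_j^\ell)}2$, and each factor lies in $[0,1]$. The matrix $C_{ij}=a_{ij}(1-\langle v_i,v_j\rangle)$ therefore satisfies $0\le C_{ij}\le\frac{\pi^2}8\sum_\ell H_{ij}^\ell$, so $\|C\|\le\eta^2$.

Take vectors $z_i$, orthogonal to all the $v_j$, with Gram matrix $\eta^2I+C$. The input $x'_i=r_i(v_i+z_i)$ has the same norms as $x$ and the same inner products on links.

If $\ell<\ell'$, all but a fraction $4/\sqrt n$ of the workers $j\in U_{\ell'}$ have $\theta_j^\ell=1$. For these workers, $v_j$ is orthogonal to $v_i$ for every $i\in U_\ell$. Hence
$$\|\bar x'\|\le\sqrt{1/L+4/\sqrt n}+\eta,$$
and Eq. (3) gives $D(x')\le1+L^{-1/2}+o(1)$. Since $L$ is arbitrary, the claim follows.

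(b) Let $n=\lfloor(N/k)^{1/3}\rfloor$. A uniformly random set of $n$ workers contains a link with probability at most $\binom n2\frac k{N-1}=o(1)$. The topology is independent of the input, so some fixed set $U$ of size $n$ contains no link with probability $1-o(1)$.

Put $x_i=\frac Nnu$ and $x'_i=\frac Nne_i$ on $U$, with all other models at the origin. These inputs agree on the links whenever $U$ contains no link. Eq. (3) gives $D(x)\ge2-o(1)$ and $D(x')\le1+o(1)$. ∎

The lower bounds for $M_p$ do not grow with $N$.

**Theorem 3.** *Under Assumptions 1 and 2, let $p\in\{1,2\}$ and $N\ge2k+2$, and consider degree-$k$ protocols certifying $M_p$.*

*(a) On the regular simplex, every execution has ratio at least $1+1/(2k)$.*

*(b) Every deterministic one-stage protocol has ratio at least $1+1/(16\sqrt k)$ on some input.*

*Proof.* (a) The unit regular simplex has $M_p=1-1/N$. Properly color the measured graph with $k+1$ colors, and place each color class at one vertex of a unit simplex. All links keep length 1. By Cauchy–Schwarz, the new input has $M_p\le1-1/(k+1)$. The ratio is at least $(1-1/N)(1+1/k)\ge1+1/(2k)$.

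(b) Let $\delta=k^{-1/2}$. With orthonormal vectors $e_i,e'_i$, set
$$x_i=e_i+\delta\sum_ja_{ij}e_j+2\sqrt\delta\,e'_i,\qquad x'_i=e_i-\delta\sum_ja_{ij}e_j.$$
For $i\ne j$, expansion gives
$$\|x_i-x_j\|^2=\|x'_i-x'_j\|^2+8\delta(1-a_{ij}),\qquad\|x'_i-x'_j\|^2\le4+4a_{ij}.$$
The inputs agree on links, and $M_p(x')\le8$. At least $N^2/2$ ordered pairs are distinct and unlinked. On each of them, the $p$-th power of the distance is larger in $x$ by at least $8\delta/(\sqrt{12}+2)\ge\delta$. Thus $M_p(x)-M_p(x')\ge\delta/2$. ∎

## IV. Algorithm Design

**Assumption 3 (Available links).** In this section, the coordinator may link any two workers. The dimension is arbitrary.

### A. Pairwise Distance Estimation

Let $U$ be a set of $n$ workers with points $y_i$, where either $y_i=x_i$ throughout or $y_i=\phi(x_i)$ throughout. Write $\bar y$ for their mean. For a partition of $U$ into groups $g$ with centroids $\mu_g$,
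$$\underbrace{\sum_{i\in U}\|y_i-\bar y\|^2}_{E}=\underbrace{\sum_g\sum_{i\in g}\|y_i-\mu_g\|^2}_{W}+\underbrace{\sum_g|g|\,\|\mu_g-\bar y\|^2}_{B}.\tag{4}$$
Links inside the groups reveal $W$. We make $B$ small by repeatedly splitting groups into balanced pieces and exchanging the pieces along an expander.

**Lemma 2.** *Let $m$ be a power of two and let $r\ge1$ satisfy $2^{r-1}\le m$. A deterministic protocol with at most $r$ stages and degree less than $3m$ finds a partition of $U$ such that:*

1. *groups have at most $2m$ workers, and their sizes differ by a factor of at most 4;*
2. *all links inside each group are measured;*
3. *$B\le1800\,m^{-1+2^{1-r}}E$.*

*Proof.* If $n<m$, use one group. Otherwise, add fewer than $m$ vacant slots so that the number of slots is divisible by $m$. Put $z_i=y_i-\bar y$ for workers and $z_i=0$ for vacancies. Then $\sum_iz_i=0$ and $\|z\|^2=E$.

For a partition $\Pi$ of the slots, let $P_\Pi$ be the orthogonal projection that averages over each group. With $\sigma(g)=\sum_{i\in g}z_i$, we have $\|P_\Pi z\|^2=\sum_g\|\sigma(g)\|^2/|g|$.

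Let $m_s=2^{s-r}m$. We construct partitions $\Pi_1,\dots,\Pi_r$, where $\Pi_s$ has groups of size $m_s$ and
$$\|P_{\Pi_s}z\|^2\le\frac{\beta_s}{m_s}E,\qquad\beta_1=m_1,\quad\beta_{s+1}=\min\{m_{s+1},30\sqrt{\beta_s}\}.\tag{5}$$
Any $\Pi_1$ will do. At stage $s<r$, measure all links inside the groups of $\Pi_s$. Let $t$ be the least power of two with $t\ge\sqrt{\beta_s}$. Since $1\le\beta_s\le m_s$, it divides $m_s$.

*Splitting.* Consider a set $Q$ of even size inside a measured group. Pair workers with workers and vacancies with vacancies, leaving at most one mixed pair. Each pair will give one slot to each of two halves $Q',Q''$.

Orient the worker pairs in turn so that each difference $z_i-z_j$ has nonpositive inner product with the sum of the preceding differences. Fact 2 makes this computable. Let $a$ and $b$ be the sums of $\|z_i\|^2$ over the worker pairs and over the mixed pair, respectively. The oriented differences sum to a vector of squared norm at most $2a$. Hence
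$$\|\sigma(Q')-\sigma(Q'')\|^2\le(\sqrt{2a}+\sqrt b)^2\le3\sum_{i\in Q}\|z_i\|^2.$$
Splitting $Q$ increases $\|P_\Pi z\|^2$ by exactly $\|\sigma(Q')-\sigma(Q'')\|^2/|Q|$. Halving repeatedly until every group has $t$ pieces gives a refinement $\Sigma$ of $\Pi_s$ with
$$\|(P_\Sigma-P_{\Pi_s})z\|^2\le\frac{3E}{m_s}\Big(1+2+\dots+\frac t2\Big)\le\frac{3tE}{m_s}.$$

*Regrouping.* Take $R$ from Fact 3, with row sums $t$ and one row per group. Form a partition $\Pi'$ in which the new group $h$ receives $R_{hg}$ pieces of the old group $g$. The old group averages sum to zero, so $\|P_{\Pi'}P_{\Pi_s}z\|\le2t^{-1/2}\|P_{\Pi_s}z\|$. Since $\Sigma$ also refines $\Pi'$,
$$P_{\Pi'}z=P_{\Pi'}P_{\Pi_s}z+P_{\Pi'}(P_\Sigma-P_{\Pi_s})z.$$
Using $\sqrt{\beta_s}\le t<2\sqrt{\beta_s}$, we obtain
$$\|P_{\Pi'}z\|^2\le\big(2\sqrt{\beta_s/t}+\sqrt{3t}\big)^2\frac E{m_s}\le15\sqrt{\beta_s}\,\frac E{m_s}.$$
Merge the groups of $\Pi'$ in pairs to obtain $\Pi_{s+1}$. Merging cannot increase the norm of the projection, and that norm is always at most $\sqrt E$. This proves Eq. (5). By induction, $\beta_r\le900\,m^{2^{1-r}}$.

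*Last stage.* Delete the vacancies from $\Pi_r$. At most one group now has fewer than $m/2$ workers. If there is one, merge it with another group, which exists because $n\ge m$. The merged group has between $m$ and $2m$ workers. It follows that $B\le2\|P_{\Pi_r}z\|^2$.

Stage $r$ measures all links inside the final groups. The total degree is less than $\sum_{s<r}m_s+2m\le3m$. ∎

For $m\ge4$, the choice $r=1+\lceil\log_2\log_2m\rceil$ is admissible and gives
$$B\le3600E/m.\tag{6}$$

**Theorem 4.** *Under Assumptions 1 and 3, let $p\in\{1,2\}$, $k\ge k_0$ and $r\ge2$. A deterministic degree-$k$ protocol with at most $r$ stages certifies $M_p$ with ratio $1+O(k^{-1+2^{1-r}})$. In particular, $O(\log\log k)$ stages give ratio $1+O(1/k)$.*

*Proof.* Apply Lemma 2 to all workers, with $m$ the largest power of two not exceeding $k/3$. Cap $r$ at the value used in Eq. (6). Let $\gamma=1800\,m^{-1+2^{1-r}}$, which is at most $1/2$ for $k\ge k_0$. By Eqs. (2) and (4),
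$$\frac{2W}N\le M_p\le\frac{2W}{N(1-\gamma)}.\qquad∎$$

### B. Locating the Mean

Lemma 2 shows that a typical centroid is close to $\bar y$, but it does not tell us which centroids are. We now compute an error bound for each one. This is where the factor $\log N$ enters.

**Lemma 3.** *Start from the partition that gives Eq. (6). With one more stage and at most $64m$ more links per worker, the coordinator can compute numbers $\rho_g\ge\|\mu_g-\bar y\|$ such that*
$$\sum_g|g|\rho_g^2=O\Big(\frac{\log^2N}m\,E\Big).$$
*In particular, the group with the least $\rho_g$ satisfies $\|\mu_g-\bar y\|=O\big(\log N\sqrt{E/(nm)}\big)$.*

*Proof.* Let $\nu$ be the number of groups. Take $R$ from Fact 3 with size $\nu$ and $t=16$. Whenever $R_{gh}>0$, measure all links between $g$ and $h$. Each group is joined to at most 32 others, and Fact 2 gives $\|\mu_g-\mu_h\|$ for every joined pair.

Let $\delta_{gh}$ be the shortest-path distance between groups with these edge lengths. Set
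$$\rho_g=\frac1n\sum_h|h|\,\delta_{gh}.$$
The triangle inequality gives $\rho_g\ge\|\mu_g-\bar y\|$.

Let $X_0,X_1,\dots$ be the walk with transition matrix $R/16$, started from the uniform distribution, which is stationary. This matrix has norm at most $1/2$ on zero-sum vectors. After $\kappa=\lceil\log_2(2\nu)\rceil$ steps, every transition probability is therefore at least $1/(2\nu)$. By Cauchy–Schwarz along the walk,
$$\frac1{\nu^2}\sum_{g,h}\delta_{gh}^2\le2\,\mathbb E\,\delta_{X_0X_\kappa}^2\le2\kappa^2\,\mathbb E\|\mu_{X_0}-\mu_{X_1}\|^2\le\frac{8\kappa^2}\nu\sum_g\|\mu_g-\bar y\|^2.$$
Every group size lies in $[n/(4\nu),4n/\nu]$. Jensen's inequality now gives
$$\sum_g|g|\rho_g^2\le\frac1n\sum_{g,h}|g||h|\,\delta_{gh}^2\le512\kappa^2B,$$
and Eq. (6) completes the proof. ∎

### C. Algorithm Description

Applying Lemma 3 directly to the models gives an error proportional to $\sqrt{M_2}$, which can be much larger than $D$. We therefore apply it first to the points $\phi(x_i)$, whose variance is comparable to $D$. This sorts the workers by scale, and we then locate the mean of each scale separately.

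Let $m\ge\max\{7200,\log_2^2N\}$ be a power of two, and put $\epsilon=\log_2N/\sqrt m\le1$.

**Algorithm 1: Procedure at the coordinator**

1. Run Lemmas 2 and 3 on all points $y_i=\phi(x_i)$. Set $\hat V=W/N$. If $\hat V=0$, output 0. Let $T$ be the group with the least $\rho_g$.
2. For each worker $i$ in group $g$, set $b_i=\hat V+(\|y_i-\mu_g\|+\rho_g)^2$. Form the classes $U_\ell=\{i:2^\ell\hat V\le b_i<2^{\ell+1}\hat V\}$ for $\ell\ge0$.
3. In parallel, run Lemmas 2 and 3 on the models $x_i$ of each nonempty class. Let $S_\ell$ be its group with the least $\rho_g$, and let $c_\ell$ be the centroid of $S_\ell$.
4. Select $s=\lceil\epsilon^{-2}\rceil$ members of each $S_\ell$ in turn, allowing repetition. Choose each member $i$ so that $x_i-c_\ell$ has nonpositive inner product with the sum of the previously selected deviations. Let $\hat c_\ell$ be the average of the selected models, and define $\hat x=\sum_\ell\frac{|U_\ell|}N\hat c_\ell$.
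5. Measure all links among $T$ and the selected workers. Output
$$\hat D=\hat V+\frac1{|T|}\sum_{i\in T}\|x_i-\hat x\|-\frac1{2|T|^2}\sum_{i,j\in T}\|x_i-x_j\|.$$

The coordinator stores points such as $\hat x$ only as coefficients of affine combinations. All required distances and inner products come from Fact 2.

**Theorem 5.** *Under Assumptions 1 and 3, let $k\ge k_0$. A deterministic degree-$k$ protocol with $O(\log\log k)$ stages certifies $D$ with ratio*
$$1+O\big(\min\{1,\log N/\sqrt k\}\big).$$

*Proof.* We first analyze Algorithm 1. All implied constants are absolute.

*Steps 1 and 2.* Let $V=M_1/2$, the variance of the $y_i$. By Eq. (1), $D/2\le V\le D$. Eq. (6) and Lemma 3 give
$$0\le V-\hat V\le\frac{3600V}m\le\frac V2,\qquad\|\mu_T-\bar y\|=O(\epsilon\sqrt V).\tag{7}$$
In particular, $\hat V=0$ implies $D=0$. Lemma 3 also gives
$$b_i\ge\|y_i-\bar y\|^2,\qquad\frac1N\sum_ib_i\le3V+O(\epsilon^2V)=O(V).$$
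Thus $\hat V\le b_i\le O(N)\hat V$, and there are $O(\log N)$ nonempty classes.

Since $\|x_i-x_j\|=\|y_i-y_j\|^2\le2(b_i+b_j)$, the models of $U_\ell$ have diameter at most $\Delta_\ell=2^{\ell+3}\hat V$. Moreover,
$$\sum_\ell\frac{|U_\ell|}N\Delta_\ell\le\frac8N\sum_ib_i=O(D).\tag{8}$$

*Steps 3 and 4.* By Lemma 3, $c_\ell$ is within $O(\epsilon\Delta_\ell)$ of the mean of $U_\ell$. The deviations $x_i-c_\ell$ sum to zero over $S_\ell$, so Step 4 always has a valid choice. Each choice increases the squared norm of the running sum by at most $\Delta_\ell^2$. Hence $\|\hat c_\ell-c_\ell\|\le\Delta_\ell/\sqrt s\le\epsilon\Delta_\ell$. With Eq. (8), this gives
$$\|\hat x-\bar x\|=O(\epsilon D).\tag{9}$$

*Step 5.* Let $F=\frac1N\sum_i\|x_i-\hat x\|$ and $\hat y=\phi(\hat x)$. By Eq. (9), $|F-D|=O(\epsilon D)$. The bias–variance identity, applied to all workers and to $T$, gives
$$F=V+\|\bar y-\hat y\|^2,\qquad\hat D=\hat V+\|\mu_T-\hat y\|^2.$$
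By Eq. (7),
$$|\hat D-F|\le V-\hat V+2\sqrt F\,\|\mu_T-\bar y\|+\|\mu_T-\bar y\|^2=O(\epsilon D).$$
Therefore $|\hat D-D|\le C_1\epsilon D$ for an absolute constant $C_1$.

*Cost.* Steps 1 and 3 each use degree at most $67m$ and $O(\log\log m)$ stages. Step 5 links $2m+O(s\log N)=O(m)$ workers in one stage. The total degree is thus at most $C_0m$ for an absolute constant $C_0$.

Given $k$, let $m$ be the largest power of two not exceeding $k/C_0$. If $\epsilon\le\min\{1,1/(2C_1)\}$, run Algorithm 1 and output
$$\Big[\frac{\hat D}{1+C_1\epsilon},\ \frac{\hat D}{1-C_1\epsilon}\Big].$$
Otherwise $\log N/\sqrt k=\Omega(1)$, and Theorem 4 with Eq. (1) gives ratio $2+O(1/k)$. ∎

**Corollary 1.** *Under Assumptions 1–3, let $N\ge N_0$ and $N^{-1/5}\le\varepsilon\le1/50$. The least degree that certifies with worst-case ratio at most $1+\varepsilon$ is*
$$\Theta(\varepsilon^{-2}\log^2N)\ \text{ for }D,\qquad\Theta(\varepsilon^{-1})\ \text{ for }M_1\text{ and }M_2.$$

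*Proof.* Theorems 4 and 5 give the upper bounds. For $k\le\sqrt N$, Theorems 1 and 3(a) give the lower bounds. A degree above $\sqrt N$ already exceeds both expressions for large $N$. ∎

## V. Comparison and Evaluation

Our evaluation is analytical. The table lists the optimal worst-case ratios under Assumptions 1–3, for $k_0\le k\le\sqrt N$.

| Target | Protocols | Optimal ratio | Theorems |
|---|---|---|---|
| $D$ | one stage, $k\to\infty$ | $2\pm o(1)$ | 2(b), with [4] |
| $D$ | adaptive, $k\to\infty$, $k=o(\log^2N)$ | $2\pm o(1)$ | 2(a), 4 |
| $D$ | adaptive | $1+\Theta(\min\{1,\log N/\sqrt k\})$ | 1, 5 |
| $M_1,M_2$ | one stage, deterministic | $1+\Theta(1/\sqrt k)$ | 3(b), with [4] |
| $M_1,M_2$ | adaptive | $1+\Theta(1/k)$ | 3(a), 4 |

The one-stage upper bounds use the expander estimator of [4]. In our notation, Fact 3 with $t=\lfloor k/2\rfloor$ shows that $\frac1{tN}\sum_{i,j}R_{ij}\|y_i-y_j\|^2$ lies in $(1\pm2/\sqrt t)M_p$. Eq. (1) transfers this to $D$.

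**1) Comparison with FedHP.** On a graph of degree $k\ge2$, at most $2k^h$ workers lie within $h$ hops of a given worker. On the unit simplex, the average shortest-path length is therefore at least $\frac12\log_k(N/4)$, although $D\le M_1\le1$. Theorem 4 removes this loss. Theorem 2 shows that the remaining factor 2 cannot be removed with one sparse topology or with degree $o(\log^2N)$.

The estimator in [1, Sec. IV-A] is derived for the models after one aggregation with weights $1/N$. That aggregation preserves the mean and moves the models by at most $2kD/N$ on average. It changes $D$ by a factor in $1\pm2k/N$, so Theorems 1 and 2 also apply to the quantity estimated there, with a smaller constant in Theorem 1.

**2) Effect of outliers.** The hard inputs for $D$ contain workers that are very far from the rest, and this is necessary. Apply Lemma 2 to the models themselves, and let $g(i)$ be the group of worker $i$. Then
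$$\Big|D-\frac1N\sum_i\|x_i-\mu_{g(i)}\|\Big|\le\sqrt{B/N}=O\big(\sqrt{M_2/k}\big).$$
If $M_2=O(D^2)$, the relative error is $O(1/\sqrt k)$ with no logarithm.

**3) Scope.** The adaptive protocols need the workers to retain one snapshot for several stages. Their constants are not optimized and are too large for networks of a few dozen workers. The lower bounds concern always-correct intervals computed from link distances. They do not cover estimators that may fail with small probability, or random sketches of the models [15].

## VI. Related Work

Kong *et al.* [3] showed that controlling the mean-square consensus distance preserves the convergence rate of centralized training. FedHP [1] uses the unsquared version to construct topologies and estimates it from reported link distances. Our question comes from that estimator. We do not use the convergence analysis of [1].

Average distances have been studied in the query model since Indyk [9]. The closest earlier work is that of Barhum *et al.* [4], whose deterministic $O(N/\varepsilon^2)$ bound for Euclidean inputs is also recorded in [5]. Theorem 4 improves it to degree $O(1/\varepsilon)$ at every worker, and Theorem 3(b) shows that a deterministic protocol needs adaptivity for this. Eskenazis *et al.* [5] proved tight deterministic trade-offs for general metrics. Bhattacharjee *et al.* [8] studied deterministic entry queries to positive semidefinite matrices, and our coloring argument in Theorem 3(a) is a variant of their Turán-type lower bound. These works count total queries. We know of no earlier tight bound for the distance to the unobserved mean under a per-worker budget.

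Several of our ingredients are classical. The splitting step is greedy vector balancing, which also underlies kernel thinning [11]. Step 4 is a greedy form of Maurey's sampling argument [10]. The walk estimate in Lemma 3 follows the standard analysis of routing in expanders [14]. Groups with representative means appear in D-Cliques [12], repeated regrouping appears in Moshpit SGD [13], and the square-root recursion resembles Valiant's parallel maximum algorithm [16].

## VII. Conclusion

We have determined how accurately link distances can certify the disagreement of a fixed set of high-dimensional models when any pair of workers may be linked. For $N^{-1/5}\le\varepsilon\le1/50$ and large $N$, the consensus distance of FedHP requires $\Theta(\varepsilon^{-2}\log^2N)$ measured neighbors per worker, while its pairwise and mean-square counterparts require $\Theta(\varepsilon^{-1})$. A coordinator that is free to choose what it monitors can therefore certify the mean-square quantity with far fewer neighbors. We have not determined whether deterministic protocols need all $O(\log\log k)$ stages.
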